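# A Short Proof of the Value-of-Observation Monitoring Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that the belief state of a hidden Markov model can be tracked with an inaccurate model, provided the observations are informative. We give a short, self-contained proof of their theorem. Its main step applies one scalar inequality to two likelihood ratios and adds the results. It needs neither the chain rule for relative entropy, nor Pinsker's inequality, nor martingale convergence.

The proof recovers the original constants and gives more: the error added at each step is linear in the error of the observation model, and the limiting accuracy is reached in finite time. The printed statement of the theorem needs three corrections, and we justify each by a two-state example.

## 1 Introduction

An agent that cannot see the state of a system usually keeps a distribution over the states, its *belief state*, and revises it by Bayes' rule. If its model is slightly wrong, each revision adds some error. Monitoring over a long period is possible only if something removes error as fast as it is added.

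Even-Dar, Kakade and Mansour (2007), henceforth EKM, showed that observations can do this, whatever the dynamics. They assume that distant belief states predict distant distributions of observations, and call the constant in this assumption the *value of observation*. Their algorithm makes a Bayesian update in the approximate model and then mixes in a little of the uniform distribution. Their main theorem (Theorem 3.2 there) gives a quadratic recursion for the expected KL-divergence from the true belief state. It concludes that a small error stays small and that a large error becomes small.

The original proof uses five lemmas, two propositions and a supermartingale. It treats the transition and the observation separately and isolates the divergence between the true and approximate predictions of the next observation. It then removes the approximate prediction using the triangle inequality and two applications of Pinsker's inequality.

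Two ideas shorten this.

1. We write down two likelihood ratios that both reweight the observation to its approximate prediction. When they are tilted in opposite directions and added, that prediction cancels. This one computation accounts for the transition error, the observation error and the information gained.
2. Mixing with the uniform distribution multiplies the old error by a factor less than one, which EKM discard. If the factor is kept, the recursion and the long-run bound are two substitutions into the same inequality. No limit has to be taken.

The resulting theorem is stronger than the original, which follows in a few lines (Corollary 3.3).

**Related Work.** The closest work is that of EKM, and we know of no other proof of their theorem. We keep three of their ingredients: the expected KL-divergence as a potential, the bound on the cost of mixing (their Lemma 3.7), and the idea of bounding divergence by $L_1$ distance (their Lemma 3.10). For the last we use the sharp form due to Verdú (2014, Theorem 7); see also Binette (2018). Both bounds are proved below in a few lines. Tilting a likelihood ratio is the standard variational approach to relative entropy [Donsker & Varadhan, 1975]. Playing one test against two distributions is familiar from the two-point method of Le Cam (1973).

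Relative entropy was used earlier as a potential for filters by Boyen and Koller (1998), under a mixing assumption, and by Clark et al. (1999). Golowich et al. (2022) proved that under the EKM assumption the filter of an exactly known model forgets its initialization exponentially fast, and applied this to planning. Dobson et al. (2026) obtained planning results under a weaker assumption. González et al. (2026) bound the total variation error when the dynamics are misspecified and the observation model is exact. None of these results is used in our proof.

**Outline.** Section 2 fixes notation. Section 3 gives the algorithm (Subsection 3.1), the theorem (Subsection 3.2) and its proof (Subsection 3.3). Section 4, which the proof does not need, contains the counterexamples to the printed statement.

## 2 Preliminaries

A Hidden Markov Model (HMM) has a set $S$ of $N\ge2$ states, a discrete set of observations, transition probabilities $P(s'|s)$ and observation probabilities $O(o|s)$. For a belief state $b$, let

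$$O(o|b)=\sum_s O(o|s)b(s),\qquad (U_ob)(s)=\frac{O(o|s)b(s)}{O(o|b)},\qquad (Tb)(s')=\sum_sP(s'|s)b(s).$$

The true belief state evolves by $b_{t+1}=TU_{o_t}b_t$. Given the past, the observation $o_t$ has distribution $O(\cdot|b_t)$. We write $E_{o\sim b}$ for expectation over $o\sim O(\cdot|b)$. Logarithms are natural, and $KL(p\|q)=\sum_xp(x)\log\frac{p(x)}{q(x)}$.

## 3 Approximate Monitoring

The algorithm knows only approximations $\widehat P$ and $\widehat O$. These define $\widehat O(o|b)$, $\widehat U_o$ and $\widehat T$ by the same formulas. (If $\widehat O(o|b)=0$, then $\widehat U_ob$ may be any belief state.) The algorithm maintains an estimate $\hat b_t$, whose error is

$$Z_t=E\big[KL(b_t\|\hat b_t)\big],$$

where the observations come from the true model. The assumption and the definition below are those of EKM.

**Assumption 3.1** *(Accuracy) For every state $s$,*

$$KL(P(\cdot|s)\|\widehat P(\cdot|s))\le\epsilon_T,\qquad KL(O(\cdot|s)\|\widehat O(\cdot|s))\le\epsilon_O .$$

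**Definition 3.1** *The* value of observation *is $\gamma=\inf_{\|x\|_1=1}\|Mx\|_1$, where $M$ is the matrix with entries $M_{o,s}=O(o|s)$.*

We assume $\gamma>0$. We use only that $\gamma\le1$ and that $\|O(\cdot|b)-O(\cdot|\hat b)\|_1\ge\gamma\|b-\hat b\|_1$ for all belief states $b,\hat b$.

### 3.1 The Belief State Update

Fix $\epsilon_U\in(0,1]$ and let $\mathrm{Uni}$ be the uniform distribution on $S$. The update of EKM is

$$\hat b_{t+1}=(1-\epsilon_U)\,\widehat T\widehat U_{o_t}\hat b_t+\epsilon_U\mathrm{Uni}.\tag{1}$$

Put

$$\mu=\frac{\epsilon_U}{N},\qquad L=\log\frac1\mu,\qquad \alpha=\frac{\gamma^2}{2L^2}.$$

We write $\hat b\ge\mu$ if every entry of $\hat b$ is at least $\mu$. For all $t\ge1$ we have $\hat b_t\ge\mu$, and whenever $\hat b_t\ge\mu$ we have $Z_t\le L$.

By concavity, $\log\big((1-\epsilon_U)q(s)+\epsilon_U/N\big)\ge(1-\epsilon_U)\log q(s)-\epsilon_U\log N$. Together with $\log p(s)\le(1-\epsilon_U)\log p(s)$, this gives, for all belief states $p,q$,

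$$KL\big(p\,\|\,(1-\epsilon_U)q+\epsilon_U\mathrm{Uni}\big)\le(1-\epsilon_U)KL(p\|q)+\epsilon_U\log N.\tag{2}$$

### 3.2 Monitoring the Belief State

**Theorem 3.2** *Let $\epsilon_*=\epsilon_T+\epsilon_U\log N+2\epsilon_O$. For every $t\ge1$, and also for $t=0$ if $\hat b_0\ge\mu$, the update (1) satisfies*

$$Z_{t+1}\le Z_t+\epsilon_*-\max\{\alpha Z_t^2,\ \epsilon_O\},\tag{3}$$

$$Z_{t+1}\le\max\big\{\sqrt{\epsilon_*/\alpha},\ (1-\epsilon_U)Z_t\big\}.\tag{4}$$

The main theorem of EKM follows, with its original constants.

**Corollary 3.3** *Let $\epsilon=\epsilon_T+\epsilon_U\log N+3\gamma\sqrt{\epsilon_O}$ and $z=\sqrt{\epsilon/\alpha}=\frac L\gamma\sqrt{2\epsilon}$.*

*(i) If $\sqrt{\epsilon_O}\le\frac{3+\sqrt7}{2}\gamma$, then $Z_{t+1}\le Z_t+\epsilon-\alpha Z_t^2$ for every $t\ge1$, and also for $t=0$ if $\hat b_0\ge\mu$.*

*(ii) If $\hat b_0\ge\mu$ and $Z_0\le z$, then $Z_t\le z$ for all $t$.*

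*(iii) For any $b_0$ and $\hat b_0$, we have $Z_t\le z$ for all $t\ge1+\epsilon_U^{-1}\max\{0,\log(L/z)\}$.*

**Proof:** Suppose $\sqrt{\epsilon_O}\le\frac32\gamma$. Then $\epsilon_*\le\epsilon$, so (3) gives (i) and (4) gives (ii). Iterating (4) from $Z_1\le L$ gives $Z_t\le\max\{z,e^{-\epsilon_U(t-1)}L\}$, and hence (iii).

Otherwise $z>L$, so (ii) and (iii) are trivial. In (i), the ratio $\sqrt{\epsilon_O}/\gamma$ then lies between the roots $\frac{3\pm\sqrt7}2$ of $x^2-3x+\frac12$. Hence $\epsilon_O+\alpha Z_t^2\le\epsilon_O+\gamma^2/2\le3\gamma\sqrt{\epsilon_O}$. This says $\epsilon_*-\epsilon_O\le\epsilon-\alpha Z_t^2$, so (3) again gives (i). □

Part (iii) is stronger than the original claim, which has $z+\delta$ in place of $z$. Parts (i) and (ii) contain three corrections to the printed statement.

- The condition $\hat b_0\ge\mu$ is made explicit. The original proof uses it.
- The hypothesis $Z_0\le z$ replaces $\|b_0-\hat b_0\|_1\le z$. This too is what the original proof uses. By Proposition 3.5 below, the $L_1$ hypothesis $\|b_0-\hat b_0\|_1\le z/L$ is sufficient.
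- The recursion in (i) is restricted to a range of $\epsilon_O$. No such restriction applies to (ii), (iii) or Theorem 3.2.

Section 4 shows that the statement becomes false if any one of these corrections is dropped, and that the range in (i) is the best possible.

### 3.3 The Analysis

The theorem follows from two propositions, proved afterwards. The first describes one Bayesian step, before mixing.

**Proposition 3.4** *(One Step) Let $KL(b\|\hat b)<\infty$ and $\Delta=\|O(\cdot|b)-O(\cdot|\hat b)\|_1$. Then*

$$E_{o\sim b}\big[KL(TU_ob\,\|\,\widehat T\widehat U_o\hat b)\big]\le KL(b\|\hat b)+\epsilon_T+2\epsilon_O-\max\{\Delta^2/8,\ \epsilon_O\}.$$

**Proposition 3.5** *(Divergence and Distance) If $\hat b\ge\mu$, then $2(1-\mu)KL(b\|\hat b)\le L\|b-\hat b\|_1$.*

**Proof of Theorem 3.2:** Apply Proposition 3.4 to $b_t,\hat b_t$, then apply (2) and average over the past. Using the term $\epsilon_O$ of the maximum gives $Z_{t+1}\le Z_t+\epsilon_*-\epsilon_O$.

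For the other term, let $D=KL(b_t\|\hat b_t)$. By the definition of $\gamma$, Proposition 3.5 and $2\mu\le\epsilon_U$,

$$\Delta^2/8\ge(1-\mu)^2\alpha D^2\ge(1-\epsilon_U)\alpha D^2 .$$

Since $E[D^2]\ge Z_t^2$, we get $Z_{t+1}\le Y+\epsilon_*-\alpha Y^2$, where $Y=(1-\epsilon_U)Z_t$. Replacing $Y$ by any $x\in[Y,L]$ changes the right side by $(x-Y)(1-\alpha(x+Y))$. This is nonnegative, because $\alpha(x+Y)\le(1-\epsilon_U/2)/L$ and $L\ge1-\mu\ge1-\epsilon_U/2$. Therefore

$$Z_{t+1}\le x+\epsilon_*-\alpha x^2\qquad\text{for all }x\in[Y,L].$$

Taking $x=Z_t$ completes the proof of (3). Taking $x=\max\{\sqrt{\epsilon_*/\alpha},Y\}$ gives (4), unless this $x$ exceeds $L$, in which case (4) holds because $Z_{t+1}\le L$. □

#### One Step Analysis

We use the following inequality, valid for $w>0$ and $|y|\le\frac12$:

$$\log w\le(1+y)w-1-y+y^2.\tag{5}$$

It is the sum of $\log((1+y)w)\le(1+y)w-1$ and $-\log(1+y)\le-y+y^2$. The latter holds because $\log(1+y)-y+y^2$ vanishes at $0$ and has derivative $y(1+2y)/(1+y)$.

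**Proof of Proposition 3.4:** Write $b_o=TU_ob$ and $\hat b_o=\widehat T\widehat U_o\hat b$, and let $F=E_{o\sim b}[KL(b_o\|\hat b_o)]$. Run the true model for one step: draw a state $s$, and then independently $o\sim O(\cdot|s)$ and $s'\sim P(\cdot|s)$. Let $E$ denote expectation when $s\sim b$, and $E'$ expectation when $s\sim\hat b$. Define

$$W=\frac{\hat b(s)\,\widehat O(o|s)\,\widehat P(s'|s)}{b(s)\,O(o|s)\,P(s'|s)}\cdot\frac{b_o(s')}{\hat b_o(s')},\qquad V=\frac{\widehat O(o|s)}{O(o|s)}.$$

These are positive and finite almost surely, under $E$ and $E'$ respectively. Under $E$, the distribution of $s'$ given $o$ is $b_o$. Taking logarithms factor by factor and using Assumption 3.1,

$$E[\log W]\ge F-KL(b\|\hat b)-\epsilon_O-\epsilon_T,\qquad E'[\log V]\ge-\epsilon_O.\tag{6}$$

Both ratios reweight the observation in the same way. For every $f\ge0$,

$$E[f(o)W]\le\sum_of(o)\widehat O(o|\hat b),\qquad E'[f(o)V]\le\sum_of(o)\widehat O(o|\hat b).\tag{7}$$

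For $V$ this is immediate. For $W$, the true probabilities cancel the first denominator. Now sum over $s$ using $\sum_s\hat b(s)\widehat O(o|s)\widehat P(s'|s)=\widehat O(o|\hat b)\,\hat b_o(s')$, and then over $s'$ using $\sum_{s'}b_o(s')=1$. We get inequalities because the expectations omit outcomes of probability zero.

Let $y=y(o)$ equal $\Delta/4$ if $O(o|b)\ge O(o|\hat b)$, and $-\Delta/4$ otherwise. Then $|y|\le\frac12$ and $E[y]-E'[y]=\Delta^2/4$. Since $(1+y)+(1-y)=2$, the approximate model drops out of (7):

$$E[(1+y)W]+E'[(1-y)V]\le2.$$

Apply (5) to $(W,y)$ and to $(V,-y)$, and add:

$$E[\log W]+E'[\log V]\le-\frac{\Delta^2}4+2\cdot\frac{\Delta^2}{16}=-\frac{\Delta^2}8 .$$

By (6), this is the claimed bound with the term $\Delta^2/8$. The bound with the term $\epsilon_O$ follows from (6) and $E[\log W]\le E[W]-1\le0$. □

#### Divergence and Distance Analysis

**Proof of Proposition 3.5:** The function $r\log r$ is nonpositive on $[0,1]$, and by convexity it lies below its chord on $[1,1/\mu]$. Thus $r\log r\le\frac{L}{1-\mu}(r-1)_+$ on $[0,1/\mu]$. Put $r=b(s)/\hat b(s)$, multiply by $\hat b(s)$ and sum over $s$, using $\sum_s(b(s)-\hat b(s))_+=\frac12\|b-\hat b\|_1$. □

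## 4 Necessity of the Corrections

One family of HMMs explains all three corrections. Let the states and the observations both be $\{1,2\}$, and let $P=\widehat P$ be the identity. Let the observation equal the state with probability $(1+\gamma)/2$, where $0<\gamma\le\frac12$. Then $\|Mx\|_1=\max\{|x_1+x_2|,\gamma|x_1-x_2|\}$, so the value of observation is $\gamma$.

Take $b_0=(1,0)$ and $\hat b_0=(\theta,1-\theta)$, and let $\theta\to0$. The observations are independent with distribution $O(\cdot|1)$, and $Z_t=E[\log(1/\hat b_t(1))]$.

**The lower bound on $\hat b_0$.** Keep all other parameters fixed. Then $Z_0=\log(1/\theta)\to\infty$, so $Z_0+\epsilon-\alpha Z_0^2$ is eventually negative. The recursion therefore fails at $t=0$.

For the other two examples take $\epsilon_U=\theta/\log(1/\theta)$. Then $\hat b_0\ge\mu$ for small $\theta$, and $L\sim\log(1/\theta)$. Fix $t$ and a model $\widehat O$ with positive entries. Since $\epsilon_U=o(\theta)$, induction on (1) gives

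$$\hat b_t(1)=(1+o(1))\,\theta\prod_{i<t}\frac{\widehat O(o_i|1)}{\widehat O(o_i|2)}.$$

Consequently

$$\frac{Z_t}{L}\to1,\qquad Z_{t+1}-Z_t\to\sum_oO(o|1)\log\frac{\widehat O(o|2)}{\widehat O(o|1)}.\tag{8}$$

**The initial error.** Take $\widehat O=O$, $\epsilon_O=0$ and $\epsilon_T=\gamma^2/8$, which satisfy Assumption 3.1. Then $z\sim L/2\to\infty$, so the printed hypothesis $\|b_0-\hat b_0\|_1\le z$ eventually holds. Yet by (8), for each fixed $t$ we eventually have $Z_t>z$.

**The range of $\epsilon_O$.** Take $\epsilon_T=0$ and any $\epsilon_O$ with $\sqrt{\epsilon_O}>\frac{3+\sqrt7}2\gamma$. Let $\widehat O(\cdot|2)=O(\cdot|1)$, and choose $\widehat O(\cdot|1)$ so that $KL(O(\cdot|1)\|\widehat O(\cdot|1))=\epsilon_O$. Assumption 3.1 also holds at state 2, since

$$KL(O(\cdot|2)\|O(\cdot|1))=\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2<\epsilon_O .$$

By (8), $Z_{t+1}-Z_t\to\epsilon_O$ and $\alpha Z_t^2\to\gamma^2/2$. The printed recursion would force $\epsilon_O+\gamma^2/2\le3\gamma\sqrt{\epsilon_O}$, which is false. Hence the constant in Corollary 3.3(i) cannot be increased. The corresponding gap in EKM is in the proof of their Proposition 3.5, which squares the possibly negative lower bound $\gamma\|b-\hat b\|_1-\sqrt{2\epsilon_O}$.

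## 5 Conclusions and Open Problems

The monitoring theorem follows from one cancellation between two likelihood ratios, together with elementary bounds on the logarithm. By (4), from any initial belief the error is at most

$$\frac{\log(N/\epsilon_U)}{\gamma}\sqrt{2(\epsilon_T+2\epsilon_O+\epsilon_U\log N)}$$

after finitely many steps. This depends on the square root of $\epsilon_O$, where the original bound has the fourth root.

We have not determined whether the factor $\log(N/\epsilon_U)$ is needed in the long-run error. The waiting time in Corollary 3.3(iii) also grows as $\epsilon_U$ decreases. It would be interesting to know whether a similarly short argument gives, for an inaccurate model, the fast forgetting that Golowich et al. (2022) prove for an exact one.
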